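# A Zero–One Law for the Generalization of Spectral Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph neural networks (GNNs) learn a polynomial filter jointly with a feature transformation. Existing theory bounds their generalization error, or computes it for a filter fixed in advance. We determine which filter is learned, and its test accuracy, for overparameterized networks on graphs of large degree. The accuracy obeys a zero–one law. One explicit number, built from the homophily, the label rate, the feature strength and the kernel of the polynomial basis, decides whether almost every test node is classified correctly or almost every test node is misclassified. The training accuracy tends to one in both cases. The law holds for gradient flow on the cross-entropy loss and for all global minimizers under weight decay. With informative features the monomial basis always succeeds, whereas raising the order of a Chebyshev filter from one to two can take the test accuracy from 100% to 0%. When labels are scarce, Chebyshev filters of large order fail in this way whenever the labels can be predicted from the graph, for any number of classes. On the contextual stochastic block model they recover once the order is much larger than the square root of the degree. Centering the basis prevents the failure in the setting of the law, without changing the functions the network can express.

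## 1 INTRODUCTION

When a model can fit its training data in many ways, its generalization depends on which fit training selects. Spectral GNNs for node classification are often in this position. They predict

$$\operatorname{softmax}\big(g_\theta(M)XW\big),\qquad g_\theta=\sum_{k=0}^K\theta_kT_k, \tag{1}$$

where $M$ is the normalized adjacency matrix, $X$ holds the node features, $T_0,\dots,T_K$ is a polynomial basis, and both $\theta$ and $W$ are trained.

The paper *Generalization of Spectral Graph Neural Networks*, cited below as GSGNN, asks how the test error depends on homophily and why a larger order $K$ can hurt. From a stability bound it concludes that strong homophily and strong heterophily are both favorable, and it leaves the role of the basis open. He et al. (2022) ask why the Chebyshev basis performs worse than the monomial basis despite its better approximation properties. All bases of order $K$ express the same functions, so these questions lead to a more basic one: *which filter does training select, and what does that filter do on unlabeled nodes?*

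We answer this question for overparameterized features and large degrees. Let $\kappa(x,x')=\sum_kT_k(x)T_k(x')$ be the kernel of the basis, $p$ the fraction of labeled nodes, and $\mu$ the feature strength. Let $h$ be the graph frequency of the labels; for two classes with edge homophily $H_{edge}$, it is $h=2H_{edge}-1$. The test accuracy tends to one if

$$\boxed{\ \Delta=p(1+\mu)\,\kappa(h,h)-(1-p)\,\kappa(0,0)+(1-2p)\sqrt{1+\mu}\,|\kappa(0,h)|\ } \tag{2}$$

is positive. It tends to **zero** if $\Delta$ is negative.

The reason is a competition between two frequencies. A random training split is white noise on the graph, and on a graph of large degree white noise lives near frequency $0$. The network can therefore fit the labels by memorizing through $g_\theta(0)$, or by using the class signal through $g_\theta(h)$. If the basis decouples these two values and memorization is cheaper, training drives $g_\theta(h)$ toward zero. The logits then sum to nearly zero within each class, and positive margins on training nodes force negative margins on test nodes.

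**Contributions.**

- We identify the outcome of the non-convex joint training of $\theta$ and $W$ under a deterministic condition, with constants independent of the graph size and the order (Theorem 4).
- We prove the zero–one law (2) for every basis and any number of classes (Theorem 6). We also show that Chebyshev networks reverse the test labels on arbitrary graphs of large degree, with no single homophily parameter assumed (Theorem 8).
- On the contextual stochastic block model (cSBM), we work out the law for the common bases (Proposition 10). We show that the accuracy goes from one to zero and back to one as $K$ grows (Theorem 11), and that it can stay below chance when the feature dimension is only proportional to the number of nodes (Theorem 12).

## 2 RELATED WORKS

**Previous work.** One line of research bounds the generalization gap through stability (Verma & Zhang, 2019; Cong et al., 2021; GSGNN) or through complexity measures (Esser et al., 2021). Martirosyan et al. (2026) derive Fourier-domain bounds and use them to compare bases. Upper bounds cannot show that a trained model fails.

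A second line predicts exact errors on the cSBM (Deshpande et al., 2018) with methods of statistical physics (Shi et al., 2024; Duranthon & Zdeborová, 2025). These are the closest earlier results. In them the filter is a hyperparameter, so training is convex and the basis plays no role.

A third line designs bases: Chebyshev (Defferrard et al., 2016), monomial (Chien et al., 2021), Bernstein (He et al., 2021), and orthogonal families chosen for fast optimization (Wang & Zhang, 2022). He et al. (2022) and Yu et al. (2023) observe experimentally that learned filters overfit. Bechler-Speicher et al. (2024) prove a harmful implicit bias for graph-level tasks.

| | Filter trained | Statement about test error | Bases compared |
|---|---|---|---|
| GSGNN | ✓ | upper bound | empirically |
| Martirosyan et al. (2026) | ✓ | upper bound | ✓ |
| Shi et al. (2024); Duranthon & Zdeborová (2025) | – | predicted limit | – |
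| This work | ✓ | proved limit | ✓ |

Table 1: Analyses of spectral GNNs for node classification.

**Our work.** To our knowledge, this is the first determination of the test accuracy of a spectral GNN whose filter is learned. We use several known ideas:

- Gradient flow from a small initialization aligns with a top singular pair (Saxe et al., 2014; Li et al., 2021).
- Weight decay on two factors acts as a nuclear norm (Srebro et al., 2004).
- Linear convolutional networks favor few frequencies (Gunasekar et al., 2018).
- Nearly orthogonal inputs contribute almost equally to the gradient (Chatterji & Long, 2021).

Systematic below-chance prediction was studied as *anti-learning* by Kowalczyk & Chapelle (2005), for data with a special similarity structure. Here the data are easy to classify, and training itself creates such a structure.

## 3 PROBLEM SETUP

Let $G$ be a graph on $n$ nodes with adjacency matrix $A$, degrees $d_i$ and degree matrix $D$. Put $M=D^{-1/2}AD^{-1/2}$, with zero rows at isolated nodes. The features are $X\in\mathbb R^{n\times f}$, and $\Gamma=XX^\top$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_{op}$ for the operator norm.

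Each node has a label $y_i$ among $C\ge2$ classes. Row $i$ of $Y\in\mathbb R^{n\times C}$ is the one-hot vector of $y_i$ minus $\mathbf 1/C$. Let $N=|Y|^2=n(C-1)/C$. On $n\times C$ matrices we use $\langle U,V\rangle=\operatorname{tr}(U^\top V)/N$ and its norm $\|\cdot\|$, so that $\|Y\|=1$.

Each node joins the training set $S$ independently with probability $p\in(0,1)$. The remaining nodes are test nodes. $P$ is the diagonal projection onto $S$.

Let $\tau(x)=(T_0(x),\dots,T_K(x))$, so that $\kappa(x,x')=\tau(x)^\top\tau(x')$. We scale the basis by a common factor so that $\max_{[-1,1]}\kappa(x,x)=1$. For $\phi=(\theta,W)$, the logits and the objective are

$$F(\phi)=\sqrt N\,g_\theta(M)XW,\qquad J(\phi)=\mathcal L(F(\phi))+\frac\omega2|\phi|^2,\qquad \mathcal L(F)=-\frac1N\sum_{i\in S}\log\operatorname{softmax}(F_i)_{y_i}.$$

These scalings only fix the units of $\phi$, $\omega$ and time. They do not affect the sign of $\Delta$.

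Define a positive semidefinite matrix $\Omega$ by

$$\theta^\top\Omega\,\theta=\langle g_\theta(M)PY,\ \Gamma g_\theta(M)PY\rangle .$$

Let $\sigma^2\ge\sigma_2^2$ be its two largest eigenvalues, with $\sigma_2=0$ if $K=0$, and let $e$ be a top unit eigenvector. The number $\sigma$ is the critical weight decay: for $\omega\ge\sigma$ the zero network minimizes $J$.

### 3.1 ASSUMPTIONS

Asymptotic statements concern sequences of instances with $n\to\infty$ and with $C,p$ fixed. The basis and the order may vary along the sequence. All limits are in probability. Put $L_x=\sup_{x'\in[-1,1]\setminus\{x\}}|\tau(x')-\tau(x)|/|x'-x|$.

**Assumption 1** (Large Degrees). $L_0^2\cdot\frac1n\sum_{i:\,d_i>0}1/d_i\to0$.

**Assumption 2** (Overparameterized Features). $\|\Gamma\|_{op}=O(1)$ and $|\Gamma-I|^2=o(n)$.

*Remark.* For a fixed basis the degrees may grow arbitrarily slowly. For the Chebyshev basis and degrees near $d$, Assumption 1 holds when $K=o(\sqrt d)$.

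**Definition 3** (Trained Network). Fix $\gamma\in(0,1/4)$. A parameter $\phi$ is *$\gamma$-trained* in each of the following cases.

- (a) $\gamma\sigma\le\omega\le(1-\gamma)\sigma$, and $\phi$ is a global minimizer of $J$.
- (b) $\omega$ is as in (a), and $\phi$ is a limit point of the gradient flow $\dot\phi=-\nabla J(\phi)$.
- (c) $\omega=0$, and $\phi$ is a point of the gradient flow at which the mean training loss lies in $[\gamma,\log C-\gamma]$.

In (b) and (c) the flow starts at a small point $\iota\phi_0$. Our conclusions hold for every $\phi_0$ outside one hyperplane and every $\iota>0$ below a threshold. The threshold may depend on the instance, on $\phi_0$ and on the required precision.

Training *succeeds* if the training and test accuracies both tend to one. It *reverses* if the training accuracy tends to one while, at all but $o(n)$ test nodes, the true class has strictly the smallest logit. Both terms are meant for every fixed $\gamma$, uniformly over $\gamma$-trained networks.

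## 4 GENERAL RESULTS

This section needs no random graph model. We first reduce training to an eigenvector problem. Put

$$F_*=\sigma^{-1}g_e(M)\,\Gamma\,g_e(M)\,PY .$$

**Theorem 4** (Learned Filter). *For all $C,\Lambda,\gamma,\delta$ there is $\varepsilon>0$ with the following property. Suppose that*

$$\|X\|_{op}\le\Lambda,\qquad\sigma-\sigma_2\ge\gamma,\qquad\min_{a\in\mathbb R}\|PF_*-aPY\|\le\varepsilon .$$

*Then every $\gamma$-trained network has $\theta/|\theta|$ within $\delta$ of $\pm e$, and $\|F(\phi)/r-F_*\|\le\delta$ for some $r>0$. When $\omega=0$, the mean training loss does fall below $\gamma$.*

*Proof sketch.* The third condition says that $F_*$ gives almost all training nodes nearly the same margin. Along that direction the residual stays proportional to $PY$, so the direction that grows fastest at the origin keeps growing fastest. Convexity of $\mathcal L$ shows that it is also globally optimal. The full proof is in Appendix A. $\square$

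Next we compute $\Omega$. Write $PY=pY+Z$, where $Z=(P-pI)Y$ is the noise of the split.

**Lemma 5** (The Split Acts at Frequency Zero). *Under Assumptions 1 and 2, uniformly over $g=g_\theta$ with $|\theta|=1$, we have $g(M)Z=g(0)Z+o(1)$ and $\Gamma Z=Z+o(1)$. Consequently,*

$$\theta^\top\Omega\,\theta=p(1-p)\,g(0)^2+p^2\langle g(M)Y,\Gamma g(M)Y\rangle+o(1), \tag{3}$$

$$g(M)\Gamma g(M)PY=g(0)^2Z+p\,g(M)\Gamma g(M)Y+o(1). \tag{4}$$

*Remark.* At a test node $Z_i=-pY_i$. The first term of (4) therefore always votes against the true label. The proof is in Appendix B.1.

**Theorem 6** (Zero–One Law). *Let Assumptions 1 and 2 hold. Suppose that, for fixed $h\in[-1,1]$ and $\mu\ge0$,*

$$L_h\|MY-hY\|\to0,\qquad\|\Gamma Y-(1+\mu)Y\|\to0 .$$

*Training succeeds if $\liminf\Delta>0$, and it reverses if $\limsup\Delta<0$. In both cases the learned coefficients align with the top eigenvector of*

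$$\Omega_0=p(1-p)\,\tau(0)\tau(0)^\top+p^2(1+\mu)\,\tau(h)\tau(h)^\top .$$

*Remark.* Consider a regular graph in which each node has a fraction $H_{edge}$ of its neighbors in its own class, and the rest evenly spread over the other classes. Then $MY=hY$ with $h=(CH_{edge}-1)/(C-1)$. The proof of the theorem is in Appendix B.2.

With weight decay, the initial filter need not be small.

**Proposition 7.** *In Theorem 6, let the basis be fixed, let $\Delta\ne0$, and fix $0<\omega<\|\Omega_0\|_{op}^{1/2}$. Fix any $\theta_0$ that is not orthogonal to the top eigenvector of $\Omega_0$. Then the conclusion also holds for all limit points of the gradient flow started at $(\theta_0,0)$.*

For the Chebyshev basis, reversal needs neither a single frequency $h$ nor a model for the feature signal.

**Theorem 8** (Reversal on Arbitrary Graphs). *Use the Chebyshev basis. Let Assumptions 1 and 2 hold with $\|\Gamma\|_{op}\le1+\mu+o(1)$. Suppose that the labels are predictable from the graph, in the sense that $\|Y-MU\|\to0$ for some $U$ with $\|U\|=o(K)$. If $p<1/(3+2\mu)$, then training reverses.*

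*Remark.* For example, let $G$ be $d$-regular, and let each node of class $a$ have a fraction $Q_{ab}+o(1)$ of its neighbors in class $b$. If $Q$ is fixed and invertible, take for $U$ the one-hot label matrix times $Q^{-1}(I-\mathbf 1\mathbf 1^\top/C)$. The theorem then applies whenever $1\ll K\ll\sqrt d$, for homophilic, heterophilic and mixed patterns alike. The proofs of Proposition 7 and Theorem 8 are in Appendices B.3 and B.4.

## 5 FURTHER ANALYSIS

We now specialize to the two-class cSBM. The labels $y_i\in\{\pm1\}$ are independent and uniform. Given the labels, edges appear independently with probability $\frac dn(1+hy_iy_j)$, where $d\le n/2$. In the notation of GSGNN, $h=\lambda/\sqrt d$. The features are

$$X=\sqrt{\mu/n}\;yu^\top+\Xi,$$

where $|u|=1$ and $\Xi$ has independent $\mathcal N(0,1/f)$ entries. We keep $h$ and $\mu$ fixed.

**Proposition 9.** *Let $n$, $d$ and $f/n$ tend to infinity. The hypotheses of Theorem 6 hold for every fixed basis. If $|h|<1$, they also hold for the Chebyshev basis with $K=o(\sqrt d)$.*

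*Remark.* For a fixed basis no relation among the three limits is required. Hence, for each $\delta>0$, the law holds up to an error $\delta$ and with probability $1-\delta$ once $n$, $d$ and $f/n$ exceed a constant. This includes sparse graphs of bounded average degree. The proof is in Appendix C.1.

### 5.1 BASIS AND HOMOPHILY

**Proposition 10.** *Let $\mu>0$.*

1. *If $\sqrt{1+\mu}\,|\kappa(0,h)|>\kappa(0,0)$, then $\Delta>0$ for all $p$. If the opposite strict inequality holds, then $\Delta<0$ for all small $p$.*
2. *For the monomial basis, $\Delta>0$ for all $K,p,h$. The same holds for any basis with $T_0$ constant and $T_k(0)=0$ for $k\ge1$.*
3. *Let $K\ge2$ and let the basis be orthonormal for a measure on $[-1,1]$ with infinite support. For all small $p$, we have $\Delta<0$ near at least $K-1$ distinct values of $h$.*
4. *For the Chebyshev basis, $0<|h|<1$ and large $K$, $\Delta$ has the sign of $p(2+\mu)-1$, when this is nonzero.*
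5. *For the Bernstein basis, $0<|h|<1$ and large $K$, $\Delta$ has the sign of $p(1+\mu)-(1-p)\sqrt{1-h^2}$, when this is nonzero.*

*Remark.* The effect of homophily depends on the basis. Part 5 favors strong homophily and strong heterophily, in line with GSGNN. The Chebyshev basis can give the opposite pattern. Take $p=0.1$, $\mu=1$ and $K=2$. Before normalization,

$$\Delta=0.2\,(2-3h^2+4h^4)-1.8+1.6\sqrt2\,(1-h^2).$$

Training then succeeds for $0.22\le H_{edge}\le0.78$, and it reverses for $H_{edge}\le0.21$ and for $H_{edge}\ge0.79$. With $K=1$ it succeeds at every homophily. The proof of the proposition is in Appendix C.2.

### 5.2 POLYNOMIAL ORDER

**Theorem 11** (Two Transitions in $K$). *Use the Chebyshev basis on the cSBM with $n,d,f/n\to\infty$. Let $0<|h|<1$, $\mu>0$ and $p<1/(2+\mu)$.*

1. *If $K\le1$, training succeeds.*
2. *If $K$ is a sufficiently large constant, or if $K\to\infty$ with $K=o(\sqrt d)$, training reverses.*
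3. *If $K/\sqrt d\to\infty$ and $\log^2n\le d=o(n)$, training succeeds.*

*Remark.* The noise of the split occupies a band of width about $1/\sqrt d$. Below order $\sqrt d$, the filter sees this band as one frequency, which outweighs the class signal. Above that order the band is resolved, and no part of it can compete. Part 3 places no upper limit on $K$. The proof is in Appendix C.3.

### 5.3 PROPORTIONAL FEATURE DIMENSION

Below-chance accuracy does not require $f\gg n$.

**Theorem 12.** *Use the Chebyshev basis on the cSBM with $h\ne0$, $n,d\to\infty$ and $f/n\to\alpha\in(p,\infty)$. Suppose that $\omega$ is fixed and*

$$2p(1+\mu)<(1-p)\big(1-\sqrt{p/\alpha}\big)^2,\qquad0<\omega<\sqrt{p(1-p)/2}. \tag{5}$$

*There are $c>0$ and $K_0$ such that, for every fixed $K\ge K_0$, with probability tending to one every global minimizer of $J$ has test accuracy at most $\frac12-c$.*

*Remark.* The first inequality holds, for example, when $f=n$, $\mu=1$ and $p=0.1$. The training margins are no longer nearly equal in this regime, so the proof in Appendix D replaces Theorem 4 with a dual certificate.

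### 5.4 PRACTICAL IMPLICATIONS

**Centering the basis.** If $T_0$ is constant, replace $T_k$ by $T_k-T_k(0)$ for $k\ge1$. The network expresses the same functions at the same cost. By Proposition 10(2), it now succeeds throughout the setting of Theorem 6, for any fixed order and any $\mu>0$. Orthonormality gives no such protection, by Proposition 10(3).

**Damping high orders.** He et al. (2022) improve the Chebyshev basis by dividing $T_k$ by $k$ for $k\ge1$. For that basis, before normalization, $|\kappa(0,x)-1|\le\sum_{j\ge1}(2j)^{-2}=\pi^2/24$. Proposition 10(1) then gives $\Delta>0$ for all $K,p,h$ once $\mu\ge5$. The undamped basis reverses for every $\mu$ when $K$ is a large constant, $0<|h|<1$ and labels are scarce enough.

## 6 RELATION TO REPORTED EXPERIMENTS

We run no new experiments. Two published observations agree qualitatively with the theory. On Cora with few labels, He et al. (2022) report 79.29% accuracy for the Chebyshev basis, 82.66% for its damped version and 83.95% for the monomial basis. Table 6 of GSGNN reports a Jacobi network of order 4 on a two-class cSBM with nearly perfect training accuracy and a test accuracy of 39.85%, which is below chance.

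These experiments use small degrees, nonlinear feature maps and Adam. They lie outside our hypotheses and do not test the theorems.

## 7 CONCLUSION, LIMITATIONS, AND FUTURE WORK

In the overparameterized regime, homophily, order and basis affect a trained spectral GNN through three values of one kernel. These values decide between perfect prediction and perfect reversal of the test labels.

The analysis uses a linear feature transformation, one filter shared by all classes, and gradient flow. Without weight decay it covers every fixed positive loss level, but not the limit of infinite time at fixed $n$. Theorem 12 concerns global minimizers only. Small degrees, the boundary $\Delta=0$, the window $K\asymp\sqrt d$ and adaptive optimizers remain open.

# APPENDIX

## A THE LEARNED FILTER

In this appendix the hypotheses of Theorem 4 hold. Constants depend only on $C,\Lambda,\gamma$ unless stated otherwise.

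### A.1 LEMMAS FOR THEOREM 4

Let $R(F)$ be the residual: its row $i$ is the one-hot vector of $y_i$ minus $\operatorname{softmax}(F_i)$ if $i\in S$, and zero otherwise. For $U\in\mathbb R^{n\times C}$, let $B_U$ be the symmetric operator on parameters with $\phi^\top B_U\phi=2\langle U,F(\phi)\rangle$. Put $B=B_{PY}$.

**Lemma 13** (Basic Identities).

1. $\|F(\theta,W)\|\le\Lambda|\theta||W|$, *and* $\|F(\phi)-F(\phi')\|\le\frac\Lambda2|\phi-\phi'|\,|\phi+\phi'|$.
2. *$\mathcal L$ is convex and has gradient $-R$. The map $R$ depends only on $PF$, is $1$-Lipschitz, and satisfies $\|R\|\le2$. Also $R(qY)=\beta(q)PY$, where $\beta(q)=C/(\exp(q)+C-1)$.*
3. $\|B_U\|_{op}\le\Lambda\|U\|$, *and* $-\nabla J(\phi)=B_{R(F(\phi))}\phi-\omega\phi$.
4. *$B$ has a unit eigenvector $\xi$ with eigenvalue $\sigma$, and its other eigenvalues are at most $\sigma_2$. The $\theta$-part of $\xi$ is $e/\sqrt2$, and $F(s\xi)=s^2F_*/2$.*

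*Proof.* (1) The spectrum of $M$ lies in $[-1,1]$, where $|g_\theta|\le|\theta|$. For the second bound, use bilinearity:

$$2\big(F(\phi)-F(\phi')\big)=F(\theta-\theta',W+W')+F(\theta+\theta',W-W').$$

(2) The Hessian of log-sum-exp lies between $0$ and $I$. Rows of $R$ have norm at most $\sqrt2$, and $N\ge n/2$. At the logits $qY_i$, each wrong class has probability $\beta(q)/C$.

(3) This follows from (1) and the chain rule.

(4) Define $V\theta=X^\top g_\theta(M)PY/\sqrt N$. Then $V^\top V=\Omega$ and $B(\theta,W)=(V^\top W,V\theta)$. Take $\xi=(e,Ve/\sigma)/\sqrt2$. $\square$

Since $\langle PY,F_*\rangle=\sigma$, the minimizing $a$ in Theorem 4 is $a=\sigma/\|PY\|^2$. We have $\gamma\le\sigma\le\Lambda\|PY\|\le\Lambda$. Hence $a$, $\sigma$ and $\|PY\|$ lie between positive constants.

Write $\phi=s\xi+\psi$ with $\psi\perp\xi$. If $s\ne0$ and $|\psi|\le\rho|s|$ with $\rho\le1$, then Lemma 13 gives

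$$\big\|F(\phi)/(s^2/2)-F_*\big\|\le3\Lambda\rho,\qquad\big|\theta-se/\sqrt2\big|\le\rho|s|. \tag{6}$$

It therefore suffices to show that $|\psi|/|s|$ is small.

**Lemma 14** (Landscape). *Let $\gamma\sigma\le\omega\le(1-\gamma)\sigma$. Put $j(q)=\mathcal L(qY)+\frac\omega\sigma\|PY\|^2q$, and define $q_0>0$ by $\beta(q_0)=\omega/\sigma$. Then*

$$J(s\xi)\le j(as^2/2)+\varepsilon s^2. \tag{7}$$

*For each $\rho>0$ there is $\zeta>0$, depending only on $\rho,C,\Lambda,\gamma$, such that $J(\phi)\le j(q_0)+\zeta$ implies $s\ne0$ and $|\psi|\le\rho|s|$.*

*Proof.* Inequality (7) holds because $\mathcal L$ is $2$-Lipschitz in $PF$.

Given $\phi$, put $q=\langle PY,F(\phi)\rangle/\|PY\|^2$. The gradient of $\mathcal L$ at $qY$ is orthogonal to $F(\phi)-qY$. By convexity, $\mathcal L(F(\phi))\ge\mathcal L(qY)$. Moreover,

$$2\|PY\|^2q=\phi^\top B\phi\le\sigma|\phi|^2-\gamma|\psi|^2. \tag{8}$$

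Together these give

$$J(\phi)\ge j(q)+\frac{\omega\gamma}{2\sigma}|\psi|^2 .$$

We have $j'(q)=\|PY\|^2(\beta(q_0)-\beta(q))$, and $q_0$ lies between positive constants. So $j$ is minimized at $q_0$. For small $\zeta$, the bound $J(\phi)\le j(q_0)+\zeta$ forces $|\psi|^2=O(\zeta)$ and $q\ge q_0/2$. By (8), $|\phi|$ is then bounded below by a positive constant. $\square$

**Lemma 15** (Trajectory). *Let $0\le\omega\le(1-\gamma)\sigma$ and $0<\eta<\gamma^2/2$. Define $s_\eta>0$ by $\sigma\beta(as_\eta^2/2)=\omega+\eta$. Suppose that $\varepsilon$ is small in terms of $\eta$, that $\phi_0^\top\xi\ne0$, and that $\iota$ is small enough. Then there are times $t_0<t_1$ such that*

$$|\phi|\le\varepsilon\ \text{ on }[0,t_0],\qquad|\psi|\le\sqrt\varepsilon\,|s|\ \text{ on }[t_0,t_1],\qquad|s(t_1)|=s_\eta .$$

*Proof.* The number $s_\eta$ lies between positive constants that depend on $\eta$. By the symmetry $\phi\mapsto-\phi$, we may assume $\phi_0^\top\xi>0$. Put $\rho=|\psi|/s$.

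(1) **Alignment.** As $\iota\to0$, $\phi(t)/\iota$ converges to $\exp(t(B-\omega))\phi_0$, uniformly on bounded time intervals. Along this linear flow $\rho\to0$, because $\sigma>\sigma_2$. Choose first $t_0$ and then $\iota$ so that $\rho(t_0)\le\varepsilon$, $s(t_0)>0$, and $|\phi|\le\varepsilon$ on $[0,t_0]$.

(2) **Growth.** Suppose $0<s\le s_\eta$ and $\rho\le\sqrt\varepsilon$. Put $\bar\beta=\beta(as^2/2)$. By (6) and Lemma 13(2),

$$\|R(F(\phi))-\bar\beta PY\|\le\tfrac12s^2(\varepsilon+3\Lambda\rho).$$

Hence $\dot\phi=(\bar\beta B-\omega)\phi+E$, where $|E|\le c_0s^3(\varepsilon+\rho)$ for a constant $c_0$. Projecting onto $\xi$ and its complement gives, for small $\varepsilon$ and almost every time,

$$\frac{\dot s}s\ge\eta-c_0s^2(\varepsilon+\rho)\ge\frac\eta2,\qquad\dot\rho\le-\bar\beta\gamma\rho+\frac{(1+\rho)|E|}s\le2c_0s^2(\varepsilon+\rho).$$

The first inequality gives $\int s^2dt\le s_\eta^2/\eta$. The second then gives

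$$\varepsilon+\rho\le2\varepsilon\exp(2c_0s_\eta^2/\eta)<\sqrt\varepsilon .$$

So $\rho$ cannot reach $\sqrt\varepsilon$ before $s$ reaches $s_\eta$, and $s$ reaches $s_\eta$ in finite time. $\square$

### A.2 PROOF OF THEOREM 4

Choose $\rho$ so that (6) gives precision $\delta$, and take $\zeta$ from Lemma 14.

**Case (a).** By (7) with $as^2/2=q_0$, we have $\min J\le j(q_0)+O(\varepsilon)$. Lemma 14 applies when $\varepsilon$ is small.

**Case (b).** Choose $\eta$ so small that $j(as_\eta^2/2)\le j(q_0)+\zeta/2$. For small $\varepsilon$, Lemma 15 and (7) give $J(\phi(t_1))\le j(q_0)+\zeta$. Since $J$ decreases along the flow, Lemma 14 applies at all later times and at all limit points.

**Case (c).** At the logits $qY$ the mean training loss is $\log(1+(C-1)\exp(-q))$. Choose $\eta$ so small that this is below $\gamma/2$ at $q=as_\eta^2/2$. For small $\varepsilon$, the mean loss then exceeds $\log C-\gamma$ on $[0,t_0]$ and is below $\gamma$ at $t_1$. The loss is nonincreasing, so every $\gamma$-trained point occurs in $[t_0,t_1]$. There $|\psi|\le\sqrt\varepsilon|s|\le\rho|s|$. $\square$

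## B TEST ACCURACY ON GENERAL GRAPHS

### B.1 LEMMAS FOR THEOREMS 6 AND 8

By the spectral theorem, for unit $\theta$, any $U$ and any $x\in[-1,1]$,

$$\|g_\theta(M)U-g_\theta(x)U\|\le L_x\|MU-xU\|. \tag{9}$$

*Proof of Lemma 5.* The rows of $Z$ are independent and centered, and all rows of $Y$ have the same norm. Hence $\mathbb E\|HZ\|^2=p(1-p)|H|^2/n$ for any fixed $n\times n$ matrix $H$. Also

$$|M|^2=\sum_{i,j:\,A_{ij}=1}\frac1{d_id_j}\le\sum_{i,j:\,A_{ij}=1}\frac12\Big(\frac1{d_i^2}+\frac1{d_j^2}\Big)=\sum_{i:\,d_i>0}\frac1{d_i}.$$

Taking $H=M$ and $H=\Gamma-I$, Markov's inequality and (9) give the first two claims. These imply (4). Expanding $PY=pY+Z$ gives (3), because $\|Z\|^2\to p(1-p)$ and $\langle Y,Z\rangle=|S|/n-p\to0$. $\square$

**Lemma 16** (From Logits to Accuracy). *Let $F_0$ have rows $b_iY_i$ with $|b_i|\ge b>0$, and let $\|F-F_0\|\le\delta$. Outside a set of at most $4\delta^2n/b^2$ nodes, the true class has strictly the largest logit in $F$ if $b_i>0$, and strictly the smallest if $b_i<0$.*

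*Proof.* At most $4\delta^2n/b^2$ rows of $F-F_0$ have norm at least $b/2$. In $F_0$, the true logit minus any other logit equals $b_i$. $\square$

**Lemma 17** (Chebyshev Kernel). *For the normalized Chebyshev basis,*

$$|\kappa(x,x')|\le\min\Big\{1,\frac2{(K+1)|x-x'|}\Big\}.$$

*Uniformly on compact subsets of $(-1,1)$, $\kappa(x,x)=\frac12+O(1/K)$ and $L_x=O(K)$.*

*Proof.* Let $t_k(\cos\varphi)=\cos k\varphi$, so that $T_k=t_k/\sqrt{K+1}$. The first claim follows from the Christoffel–Darboux formula

$$\sum_{k=0}^Kt_k(x)t_k(x')=\frac12+\frac{t_{K+1}(x)t_K(x')-t_K(x)t_{K+1}(x')}{2(x-x')}.$$

The second follows by summing $\cos^2k\varphi=(1+\cos2k\varphi)/2$. The third follows from $|\cos k\varphi-\cos k\varphi'|\le k|\varphi-\varphi'|$. $\square$

### B.2 PROOF OF THEOREM 6

By (9), $g_\theta(M)Y=g_\theta(h)Y+o(1)$ uniformly over unit $\theta$. Hence (3) gives $\|\Omega-\Omega_0\|_{op}\to0$.

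(1) **Spectral gap.** Put $v_0=\tau(0)$ and $v_1=\pm\sqrt{1+\mu}\,\tau(h)$, with the sign chosen so that $k=v_0^\top v_1\ge0$. Let $k_i=|v_i|^2$. Then $\Omega_0/p=(1-p)v_0v_0^\top+pv_1v_1^\top$. This matrix has the same nonzero eigenvalues as

$$\mathsf A=\begin{pmatrix}(1-p)k_0&pk\\(1-p)k&pk_1\end{pmatrix}.$$

The two eigenvalues of $\mathsf A$ are nonnegative and differ by

$$\chi=\sqrt{\big(pk_1-(1-p)k_0\big)^2+4p(1-p)k^2}.$$

Since $\Delta=pk_1-(1-p)k_0+(1-2p)k$, we have $|\Delta|=O(\chi)$. So $\chi$ and $\sigma-\sigma_2$ are bounded away from zero. By the Davis–Kahan theorem, $e=\pm e_0+o(1)$, where $e_0$ is a top unit eigenvector of $\Omega_0$.

(2) **The sign.** Put $u_i=e_0^\top v_i$. The vector $(u_0,u_1)$ is an eigenvector of $\mathsf A$ for its top eigenvalue $\ell$, and

$$(1-p)u_0^2+pu_1^2=\ell\ge\chi .$$

The matrix $\mathsf A$ has nonnegative entries and $\ell$ is simple, so we may take $u_0,u_1\ge0$. Subtract the two eigenvector equations and use $2\ell=\operatorname{tr}\mathsf A+\chi$. The result is $(\chi+k)(u_1-u_0)=\Delta(u_0+u_1)$, and therefore

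$$u_1^2-u_0^2=\frac{(u_0+u_1)^2}{\chi+k}\,\Delta .$$

As $(u_0+u_1)^2\ge\ell$, this number has the sign of $\Delta$ and is bounded away from zero.

(3) **The logits.** By (4),

$$\sigma F_*=u_0^2Z+pu_1^2Y+o(1)=\ell\,PY+p(u_1^2-u_0^2)(I-P)Y+o(1).$$

Thus Theorem 4 applies with $\varepsilon\to0$, and Lemma 16 completes the proof. $\square$

### B.3 PROOF OF PROPOSITION 7

Let $V$ be as in the proof of Lemma 13. By Lemma 5 and (9), uniformly for bounded $\theta,\theta'$,

$$PF(\theta,V\theta')=q\,PY+o(1),\qquad q=\theta^\top\Omega_0\theta'/p .$$

Consider the system

$$\dot\theta=\beta(q)\Omega_0\theta'-\omega\theta,\qquad\dot\theta'=\beta(q)\theta-\omega\theta',$$

started at $(\theta_0,0)$. It does not depend on $n$. The curve $(\theta,V\theta')$ solves the gradient flow equation of $J$ up to $o(1)$. The field $\nabla J$ is Lipschitz on bounded sets, uniformly in $n$. By Gronwall's inequality, the true flow stays within $o(1)$ of this curve on bounded time intervals.

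In the variables $(\theta,w)$ with $w=\Omega_0^{1/2}\theta'$, the system is the gradient flow of the coercive function $J_0=\lim_n\mathcal L(qY)+\frac\omega2(|\theta|^2+|w|^2)$. So the solution is bounded, and $\beta(q)$ is bounded below along it. Let $B_0(\theta,w)=(\Omega_0^{1/2}w,\Omega_0^{1/2}\theta)$. The solution equals

$$\exp\Big(B_0\int_0^t\beta(q)\,dt'-\omega t\Big)(\theta_0,0).$$

Its direction therefore tends to $\pm(e_0,e_0)/\sqrt2$. Its component in that direction is nonzero and grows near the origin, since $\omega<\|\Omega_0\|_{op}^{1/2}$. Hence it does not converge to $0$.

The only other critical points on this line are the two with $\beta(q)=\omega/\|\Omega_0\|_{op}^{1/2}$. The solution converges to one of them, and there $J_0=\lim_nj(q_0)$. So, for every $\zeta>0$, the true flow satisfies $J\le j(q_0)+\zeta+o(1)$ from some fixed time on. Lemma 14, (6) and step (3) of Appendix B.2 finish the proof. $\square$

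### B.4 PROOF OF THEOREM 8

Since $\|U\|\ge1-o(1)$, we have $K\to\infty$, and so $\kappa(0,0)\to\frac12$. Put $e_0=\tau(0)/|\tau(0)|$. By Lemma 17, $|x\,g_{e_0}(x)|=O(1/K)$ on $[-1,1]$. Hence

$$\|g_{e_0}(M)Y\|\le O(\|U\|/K)+\|Y-MU\|\to0. \tag{10}$$

By (3), in operator norm,

$$\Omega=\tfrac12p(1-p)\,e_0e_0^\top+p^2\Omega_1+o(1),\qquad0\preceq\Omega_1\preceq(1+\mu+o(1))I,$$

where $\theta^\top\Omega_1\theta=\langle g_\theta(M)Y,\Gamma g_\theta(M)Y\rangle$. By (10), $e_0^\top\Omega_1e_0\to0$, and therefore $\Omega_1e_0\to0$.

The condition on $p$ says that $\frac12p(1-p)>p^2(1+\mu)$. So $\sigma-\sigma_2$ is bounded away from zero and $e=\pm e_0+o(1)$. By (4) and (10),

$$2\sigma F_*=Z+o(1)=(1-p)PY-p(I-P)Y+o(1).$$

Apply Theorem 4 and Lemma 16. $\square$

## C ANALYSIS ON THE cSBM

With two classes we identify $v\in\mathbb R^n$ with the matrix $(v/2,-v/2)$. Then $Y=y$ and $\|v\|^2=|v|^2/n$. We use three standard facts.

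- **(F1)** If a $k\times f$ matrix $H$ has independent $\mathcal N(0,1/f)$ entries, then with probability at least $1-2\exp(-ft^2/2)$, all unit $v\in\mathbb R^k$ satisfy $\big||H^\top v|-1\big|\le\sqrt{k/f}+t$ (Davidson & Szarek, 2001).
- **(F2)** Let a symmetric $n\times n$ matrix have centered entries that are independent up to symmetry. If they are bounded by $1$ and the variances in each row sum to at most $b$, its operator norm is $O(\sqrt{b\log n}+\log n)$ with probability tending to one (Tropp, 2012).
- **(F3)** If the entries of such a matrix are uniformly $o(1)$ and the row sums of variances tend to $1$ uniformly, its empirical spectral law converges in probability to the semicircle law (Götze et al., 2015).

### C.1 PROOF OF PROPOSITION 9

Each $d_i$ is $\operatorname{Bin}(n-1,d/n)$. Thus $\mathbb E[\mathbf 1_{d_i>0}/d_i]\le2\,\mathbb E[1/(d_i+1)]\le2/d$, and $\mathbb E(\sqrt{d_i/d}-1)^2=O(1/d)$.

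Put $\tilde y=(D/d)^{1/2}y$, so that $\mathbb E\|\tilde y-y\|^2=O(1/d)$. For $d_i>0$,

$$(M\tilde y-h\tilde y)_i=\frac1{\sqrt{d\,d_i}}\sum_jA_{ij}(y_j-hy_i).$$

Given $y_i$ and the neighbors of $i$, the labels of those neighbors are independent with mean $hy_i$. So this entry has second moment at most $1/d$. The entry is zero if $d_i=0$. Also $M$ fixes $(D/d)^{1/2}\mathbf 1$. We obtain

$$\mathbb E\big[\,|M|^2/n+\|My-hy\|^2+\|M\mathbf 1-\mathbf 1\|^2\,\big]=O(1/d). \tag{11}$$

Together with Lemma 17, these bounds give the hypotheses on the graph. By (F1), $\|\Xi\Xi^\top-I\|_{op}\to0$. Also $\mathbb E|\Xi u|^2=n/f\to0$. Hence $\|\Gamma-I-\mu yy^\top/n\|_{op}\to0$, which gives the hypotheses on the features. $\square$

### C.2 PROOF OF PROPOSITION 10

(1) In both cases $\kappa(0,0)>0$. Put $t=\sqrt{1+\mu}\,|\kappa(0,h)|/\kappa(0,0)$. By Cauchy–Schwarz, $\kappa(h,h)\ge\kappa(0,h)^2/\kappa(0,0)$. So

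$$\Delta/\kappa(0,0)\ge pt^2+(1-2p)t-(1-p)=(t-1)(pt+1-p).$$

As $p\to0$, $\Delta/\kappa(0,0)\to t-1$.

(2) Here $\kappa(0,h)=\kappa(0,0)$, so $t>1$.

(3) The kernel reproduces polynomials of degree at most $K$. So $x\kappa(0,x)$ is orthogonal to all polynomials of degree less than $K$, and it has at least $K$ sign changes in $(-1,1)$. At least $K-1$ of these are zeros of $\kappa(0,\cdot)$. Apply (1) and continuity.

(4) By Lemma 17, $\Delta\to\frac12\big(p(1+\mu)-(1-p)\big)$.

(5) Here $T_k(x)=\binom Kk\big(\frac{1-x}2\big)^k\big(\frac{1+x}2\big)^{K-k}$. So $\kappa(x,x')$ is the probability that two independent binomial variables coincide. The local central limit theorem gives $\kappa(x,x)\sim(\pi K(1-x^2))^{-1/2}$. Hoeffding's inequality shows that $\kappa(0,h)$ is exponentially small in $K$. $\square$

### C.3 PROOF OF THEOREM 11

Parts 1 and 2 follow from Theorem 6 and Propositions 9 and 10. We prove part 3.

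(1) **The signal.** By Chernoff's bound, $\max_i|d_i/d-1|\to0$. With (F2), applied given $y$, this yields

$$\|M-(\mathbf 1\mathbf 1^\top+hyy^\top)/n\|_{op}\to0 .$$

Since $h\notin\{0,1\}$ and $\langle\mathbf 1,y\rangle\to0$, the matrix $M$ has an eigenvalue $h'\to h$ with an eigenvector $y'$ satisfying $\|y'-y\|\to0$. For unit $\theta$ we have $|g_\theta|\le1$. Hence $g_\theta(M)y=g_\theta(h')y+o(1)$, uniformly in $\theta$ and $K$.

(2) **The split.** By (F3), the spectral law of $(A-\mathbb E[A\mid y])/\sqrt d$ tends to the semicircle law. The matrix $\sqrt dM$ differs from it by a matrix of rank two plus a matrix of squared Frobenius norm $o(n)$. So $\sqrt dM$ has the same limiting law.

Define the measure $\nu(I)=\langle Z,\mathbf 1_I(M)Z\rangle$. Given the graph and the labels, $\nu(I)$ has mean $p(1-p)\operatorname{tr}\mathbf 1_I(M)/n$ and variance $O(1/n)$. Hence $\nu$, dilated by $\sqrt d$, converges weakly in probability to a multiple of the semicircle law.

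Bounding an operator norm by a Frobenius norm and using Lemma 17, we get for every $t>0$

$$\sup_{|\theta|=1}\|g_\theta(M)Z\|^4\le\iint\kappa(x,x')^2\,d\nu\,d\nu\le(\nu\otimes\nu)\Big\{|x-x'|\le\frac t{\sqrt d}\Big\}+\frac{4d}{t^2K^2}.$$

Let $n\to\infty$ and then $t\to0$. The right side tends to zero because the semicircle law has no atoms.

(3) **Conclusion.** We have shown that $g_\theta(M)Py=p\,g_\theta(h')y+o(1)$ uniformly over unit $\theta$. Therefore $\Omega=p^2(1+\mu)\tau(h')\tau(h')^\top+o(1)$, where $\kappa(h',h')\to\frac12$. It follows that $\sigma-\sigma_2$ is bounded away from zero and that $\sigma F_*=\frac12p(1+\mu)y+o(1)$. Apply Theorem 4 and Lemma 16. $\square$

## D PROOF OF THEOREM 12

Adding a common vector to both columns of $W$ does not change the loss. So a minimizer has $W=(w,-w)/\sqrt2$, and we may work with $\phi=(\theta,w)$ and $F(\phi)=\sqrt n\,g_\theta(M)Xw\in\mathbb R^n$. The residual at $z\in\mathbb R^n$ has entries $\mathbf 1_{i\in S}\,y_i\beta(y_iz_i)$.

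Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\mathbf 1,y)$, and let $\Pi^\perp=I-\Pi$. Note that $\Pi^\perp X=\Pi^\perp\Xi$. All estimates below hold with probability tending to one, and constants do not depend on $K$. By (F1), $\|X\|_{op}=O(1)$.

(1) **Pure memorization.** Consider the convex problem

$$J_*=\min_w\ \mathcal L\big(\sqrt{n/2}\,\Pi^\perp\Xi w\big)+\omega|w| .$$

At $w=0$, the gradient of the first term has norm $|\Xi^\top\Pi^\perp Py|/\sqrt{2n}\to\sqrt{p(1-p)/2}>\omega$. This gradient is $O(1)$-Lipschitz. Hence $J_*\le J(0)-c_1$ for a constant $c_1>0$. A minimizer $w_*$ is therefore nonzero, and $|w_*|\le J(0)/\omega$. Put

$$v=\frac{w_*}{|w_*|},\qquad z=\sqrt{n/2}\,\Pi^\perp\Xi v,\qquad R_*=R(|w_*|z).$$

The optimality condition gives

$$\Xi^\top\Pi^\perp R_*/\sqrt{2n}=\omega v,\qquad\langle R_*,z\rangle=\omega. \tag{12}$$

The loss is strictly convex in the training logits, so these and $R_*$ are unique. Then $v$ is unique by (12), and $|w_*|$ is determined by $J_*$. Thus $w_*$ is a function of $(y,S,P\Pi^\perp\Xi)$.

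(2) **The residual has a small class component.** Since $R_*$ is supported on $S$, Cauchy–Schwarz in each class gives $\|\Pi R_*\|^2\le(p+o(1))\|R_*\|^2$. The vector $\Pi^\perp R_*$ lies in the range of $\Pi^\perp P$. This space has dimension at most $|S|$ and is independent of $\Xi$. By (F1) and (12),

$$\omega^2\ge\Big(\tfrac12\big(1-\sqrt{p/\alpha}\big)^2\,\frac{1-p}p-o(1)\Big)\|\Pi R_*\|^2 .$$

So (5) provides a constant $c_2\in(0,1)$ with

$$\sqrt{1+\mu}\,\|\Pi R_*\|\le(1-c_2)\,\omega. \tag{13}$$

(3) **Decoupling.** Let $b$ be either $\Pi^\perp R_*$ or $z$. Given $y$, the vector $b$ is independent of the graph and its law is invariant under permutations within classes. Also $\Pi b=0$ and $\mathbb E[\|b\|^2\mid y]=O(1)$. So $\mathbb E[bb^\top\mid y]$ is block diagonal, and on each class it is an $O(1)$ multiple of the centering projection. By (11), $\|Mb\|\to0$.

By rotation invariance, $v$ is uniform on the sphere. Given $y$, it is independent of $\Pi\Xi$. Hence

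$$|\Pi Xv|\le\sqrt\mu\,|u^\top v|+|\Pi\Xi v|\to0 .$$

Finally, $\Pi$ has rank two, so $\Pi\Gamma\Pi=\Pi+\mu yy^\top/n+o(1)$ and $\|\Pi X\|_{op}^2\to1+\mu$.

(4) **Dual certificate.** Write $\Pi R_*=a_1y+a_2\mathbf 1$. By (9), (11), (12) and step (3), uniformly over unit $\theta$,

$$\frac{X^\top g_\theta(M)R_*}{\sqrt n}=\sqrt2\,\omega\,g_\theta(0)\,v+V_1\theta+o(1),\qquad V_1\theta=\frac{X^\top\big(a_1g_\theta(h)y+a_2g_\theta(1)\mathbf 1\big)}{\sqrt n}.$$

Put $e_0=\tau(0)/|\tau(0)|$. Step (3), (13) and Lemma 17 give

$$\|V_1\|_{op}\le(1-c_2)\omega+o(1),\qquad V_1^\top v=o(1),\qquad V_1e_0=O(1/K),\qquad\sqrt2\,\tau(0)=e_0+O(1/K).$$

Put $\xi=(e_0,v)/\sqrt2$ and write $\phi=s\xi+\psi$ with $\psi\perp\xi$. These estimates show that, with $\varepsilon=O(1/K)+o(1)$,

$$2\langle R_*,F(\phi)\rangle\le\omega s^2+(1-c_2)\omega|\psi|^2+\varepsilon|\phi|^2 .$$

Convexity and (12) give $\mathcal L(F)\ge J_*-\langle R_*,F\rangle$ for every $F$. Therefore

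$$J(\phi)\ge J_*+\tfrac12c_2\omega|\psi|^2-\tfrac12\varepsilon|\phi|^2. \tag{14}$$

By step (3), $F(e_0,v)=z+O(\varepsilon)$. Evaluating $J$ at $|w_*|^{1/2}(e_0,v)$ gives $\min J\le J_*+O(\varepsilon)$.

A global minimizer satisfies $|\phi|^2\le2J(0)/\omega$, so (14) gives $|\psi|=O(\sqrt\varepsilon)$. For large $K$ it also satisfies $J(\phi)\le J(0)-c_1/2$, which bounds $|\phi|$ below. By Lemma 13(1),

$$\|F(\phi)/(s^2/2)-z\|=O(\sqrt\varepsilon). \tag{15}$$

(5) **Test margins.** Let $\bar q_+$ and $\bar q_-$ be the means of $y_iz_i$ over the training nodes of the two classes, and let $\bar q$ be the mean over all of $S$. These numbers are $O(1)$. Since $\beta$ is decreasing, Chebyshev's sum inequality and (12) give $\omega\le\langle R_*,y\rangle\,\bar q$. By (13), $0<\langle R_*,y\rangle\le\omega$. Hence $\bar q\ge1$, and $\bar q_++\bar q_-\ge2-o(1)$.

The entries of $z$ sum to zero in each class. So the mean test margin in class $\pm$ is $-p\bar q_\pm/(1-p)+o(1)$.

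Let $\Pi'$ be the projection onto vectors that are supported on test nodes and sum to zero in each class. On test nodes, $z$ equals its test mean in the corresponding class plus $\Pi'z=\sqrt{n/2}\,\Pi'\Xi v$. Since $P\Pi^\perp\Pi'=0$, the matrix $\Pi'\Xi$ is independent of $P\Pi^\perp\Xi$ given $(y,S)$, and hence of $v$ and $\bar q_\pm$. Thus $\Pi'z$ is distributed as $\Pi'$ applied to independent $\mathcal N(0,n/(2f))$ variables.

With $\Phi$ the standard normal distribution function, the test accuracy of $z$ is therefore

$$\frac12\sum_\pm\Phi\Big(-\frac{p\sqrt{2\alpha}}{1-p}\,\bar q_\pm\Big)+o(1).$$

The two arguments are bounded, and their sum is negative and bounded away from zero. So this accuracy is at most $\frac12-2c$ for a constant $c>0$ independent of $K$.

The Gaussian density is bounded, so (15) changes the accuracy by at most $O(\varepsilon^{1/3})+o(1)$. This is below $c$ when $K\ge K_0$ and $n$ is large. $\square$
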